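# EXACT STABILITY THRESHOLD AND ATTAINABLE ERROR SEQUENCES FOR A NEWTON-LIKE INERTIAL PROXIMAL ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm (PRINAM) of Attouch and László [*SIAM J. Optim.*, 30 (2020), pp. 3252–3283] minimizes a convex function $f$ through its Moreau envelopes $f_{\lambda_k}$. It uses a step size $s$, a vanishing damping $\alpha/k$, and an explicit Newton correction of strength $\beta\ge0$. We prove two exact results about it. First, for $\alpha\ge3$ and any nondecreasing sequence $(\lambda_k)$, the envelope values converge at the rate $\mathcal O(1/k^2)$ for every $f$ with a minimizer if and only if $2\beta<s+4\sup_k\lambda_k$. Second, under this condition, for $\alpha>3$ and $\lambda_k=\lambda k^\nu$ with $0\le\nu\le2$, we characterize the sequences which, for some $f$ on an infinite-dimensional Hilbert space, eventually bound from below the values, the velocities, and the gradients. The characterization consists of two maximal inequalities, which strengthen the known estimates and do not involve $\beta$. In particular, the optimal decay exponent of the gradients is $1+\nu/2$ for the last iterate and $\max\{3/2,\,1+\nu/2\}$ for the best iterate. The main example is a discrete Newton's cradle.

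**Key words.** damped inertial dynamics, Hessian damping, lower bounds, Lyapunov analysis, Moreau envelope, proximal algorithms, worst-case convergence rates

**AMS subject classifications.** 37N40, 49M15, 65K05, 90C25, 90C60

## 1. Introduction.

Throughout, $f:\mathcal H\to\mathbb R\cup\{+\infty\}$ is a proper convex lower semicontinuous function on a real Hilbert space, with $\operatorname{argmin}f\neq\emptyset$, and $f_\lambda$ is its Moreau envelope of index $\lambda>0$. Attouch and László [5] introduced a Newton-like inertial proximal algorithm for monotone inclusions. Applied to $\partial f$, it starts from $x_1,x_2\in\mathcal H$ and computes, for $k\ge2$,

$$
\text{(PRINAM)}\qquad
\begin{cases}
y_k=x_k+\alpha_k(x_k-x_{k-1})-\beta\big(\nabla f_{\lambda_k}(x_k)-\nabla f_{\lambda_{k-1}}(x_{k-1})\big),\\
x_{k+1}=y_k-s\nabla f_{\lambda_{k+1}+s}(y_k).
\end{cases}
$$

We always assume that $s>0$, $\beta\ge0$, that $(\lambda_k)$ is positive and nondecreasing, and that

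$$
\alpha_k=\frac{t_k-1}{t_{k+1}},\qquad t_k=rk+q,\qquad 0<r\le\tfrac12,\qquad t_3>0 .
$$

Thus $\alpha_k<1$ and $\alpha_k=1-\alpha/k+\mathcal O(1/k^2)$ with $\alpha=1+1/r\ge3$. We write

$$
d_k=x_k-x_{k-1},\quad v_k=\nabla f_{\lambda_k}(x_k),\quad p_k=\operatorname{prox}_{\lambda_kf}(x_k),\quad F_k=f_{\lambda_k}(x_k)-\min f .
$$

For $r<\frac12$ and $\lambda_k=\lambda k^\nu$, Theorem 3.2 of [5] gives

$$
\begin{gathered}
F_k=\mathcal O(k^{-2}),\qquad \|d_k\|=\mathcal O(k^{-1}),\qquad \|v_k\|=\mathcal O\big(k^{-1}\lambda_k^{-1/2}\big),\\
\sum_k k\big(F_k+\|d_k\|^2+\lambda_k\|v_k\|^2\big)<+\infty,\qquad \sum_k k^2\|v_k\|^2<+\infty .
\end{gathered}\tag{1.1}
$$

When $\beta>0$, that theorem requires either $\nu=0$ and $2\beta<s$, or $\nu=1$ and $\lambda$ large, or $\nu>1$. The range $0<\nu<1$ is not covered. For $\beta>0$, the rate $o(1/k^2)$ and the convergence of the iterates are obtained only when $\nu>1$.

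We ask which of these restrictions are needed, and whether any estimate beyond (1.1) is true. The answer to the first question is the condition

$$
2\beta<s+4\sup_k\lambda_k, \tag{S}
$$

which is automatic when $\lambda_k\to+\infty$. To answer the second, let $r<\frac12$ and $0\le\nu\le2$, assume (S), and take nonnegative sequences $(\varphi_k)$, $(\psi_k)$, $(g_k)$. We show that some problem on an infinite-dimensional space satisfies

$$
f(p_k)-\min f\ge\varphi_k,\qquad \|d_k\|\ge\psi_k,\qquad\|v_k\|\ge g_k\qquad\text{for all large }k \tag{1.2}
$$

if and only if

$$
\sum_k k\,\sup_{j\ge k}\big(\varphi_j+\psi_j^2+\lambda_jg_j^2\big)<+\infty \tag{C1}
$$

and

$$
\sum_k k^2\max_{k\le j\le k+\sqrt{\lambda_k}}g_j^2<+\infty . \tag{C2}
$$

Hence (1.1) can be strengthened by inserting these two maxima, and no further asymptotic bound on the sizes of the three errors holds for all problems. The following subsections place these results in context.

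### 1.1. Vanishing damping and convergence rates.

The coefficient $\alpha/k$ comes from the method of Nesterov [17] and its continuous model by Su, Boyd, and Candès [19]. For $\alpha>3$, Chambolle and Dossal [11] proved the convergence of the iterates, and Attouch and Peypouquet [7] obtained the rate $o(1/k^2)$. Convergence of the iterates for $\alpha=3$ is due to Jang and Ryu [15] and to Boţ, Fadili, and Nguyen [9].

### 1.2. Hessian damping and gradient estimates.

For Nesterov's method, the smallest gradient among the first $k$ is $\mathcal O(k^{-3/2})$, and the squared gradients are summable with the weight $k^2$; see Kim and Fessler [16], Shi et al. [18], and Attouch and Fadili [4]. Attouch et al. [3] obtained such estimates for an algorithm with a Hessian correction which uses two gradients per step. For that algorithm, Adly [1] recently enlarged the admissible parameter range and computed the stability threshold for quadratic functions, without claiming optimality for general convex functions. For (PRINAM), our necessary and sufficient conditions coincide.

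### 1.3. Growing Moreau parameters.

Attouch and Peypouquet [8] used a growing Yosida index to extend inertial methods to monotone operators, and (PRINAM) adds the Newton correction to their scheme. The continuous dynamics were studied in [6, 10]. In the convex case they admit every exponent $\nu\ge0$. The restriction (S) is a discrete phenomenon, caused by the explicit treatment of the correction.

### 1.4. Link with prescribed convergence curves.

Yang et al. [20] proved that no universal factor tending to zero can be gained in the rate $o(1/k^2)$ of the Chambolle–Dossal method, even in dimension one. This is the closest lower bound that we know. Our examples use infinite dimension, but they describe all attainable lower bounds, including those for the gradients.

The question is in the spirit of the theorem of Greenbaum, Pták, and Strakoš [14] on the convergence curves of GMRES. We use two familiar devices, piecewise affine worst cases [13] and orthogonal sums of examples [12]. The view of the Moreau envelope of an indicator function as an elastic wall is taken from Attouch, Cabot, and Redont [2].

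### 1.5. Organization of the paper.

Section 2 establishes the threshold (S) and the maximal inequalities. Section 3 constructs the examples and derives the optimal exponents. Section 4 lists what remains open. Three elementary lemmas are collected in the appendix.

## 2. The stability threshold.

### 2.1. Convergence results.

The second line of (PRINAM) is equivalent to $x_{k+1}+sv_{k+1}=y_k$; see [5, section 2.1]. Moreover, $v=\nabla f_\lambda(x)$ if and only if $v\in\partial f(x-\lambda v)$. Consequently, a sequence $(x_k,v_k)_{k\ge1}$ is generated by the algorithm if and only if

$$
d_{k+1}=\alpha_kd_k-sv_{k+1}-\beta(v_k-v_{k-1})\qquad(k\ge2) \tag{2.1}
$$

and

$$
v_k\in\partial f(p_k),\quad\text{where } p_k=x_k-\lambda_kv_k\qquad(k\ge1). \tag{2.2}
$$

We also recall that

$$
F_k=f(p_k)-\min f+\tfrac{\lambda_k}{2}\|v_k\|^2. \tag{2.3}
$$

**THEOREM 2.1.** *Let $0<r\le\frac12$, let $(\lambda_k)$ be positive and nondecreasing, and assume* (S). *Every sequence generated by* (PRINAM) *has the following properties.*

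(i) *The sequence $(x_k)$ is bounded, $F_k=\mathcal O(1/k^2)$, $\|d_k\|=\mathcal O(1/k)$, and*

$$
\sum_k k^2\max_{k\le j\le k+\sqrt{\lambda_k}}\|v_j\|^2<+\infty. \tag{2.4}
$$

(ii) *If $r<\frac12$, then $F_k=o(1/k^2)$, $\|d_k\|=o(1/k)$, and*

$$
\sum_k k\,\sup_{j\ge k}\big(f(p_j)-\min f+\|d_j\|^2+\lambda_j\|v_j\|^2\big)<+\infty. \tag{2.5}
$$

(iii) *If $\lambda_k=o(k^2)$, or if $r<\frac12$ and $\lambda_k=\mathcal O(k^2)$, then $(x_k)$ converges weakly to a minimizer of $f$.*

**THEOREM 2.2.** *Let $0<r\le\frac12$, let $(\lambda_k)$ be positive and nondecreasing, and suppose that* (S) *fails. Let $f$ be the indicator function of $\{0\}$ in $\mathbb R$, and take $x_1=-1$, $x_2=1$. Then $|x_k|$, $|d_k|$, $|v_k|$, and $F_k$ all tend to $+\infty$.*

### 2.2. Proof of Theorem 2.1.

The letters $c$ and $C$ denote positive constants which may change from line to line. Inequalities are asserted for all large $k$.

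**The discrete energy.** Fix $z\in\operatorname{argmin}f$. The convexity of $f_{\lambda_k}$ gives

$$
F_k\le\langle v_k,x_k-z\rangle. \tag{2.6}
$$

By (2.2), $f(p_k)-f(p_{k-1})\le\langle v_k,d_k-\lambda_kv_k+\lambda_{k-1}v_{k-1}\rangle$. Using (2.3) and $\lambda_k\ge\lambda_{k-1}$, we deduce

$$
F_k-F_{k-1}+\tfrac{\lambda_{k-1}}2\|v_k-v_{k-1}\|^2\le\langle v_k,d_k\rangle. \tag{2.7}
$$

Set $a_k=st_k-\beta r$, $T_k=a_kt_k$, and

$$
u_k=x_k+(t_k-1)d_k,\qquad\eta_k=\beta t_{k+1}v_{k-1}+\beta rv_k,\qquad z_k=u_k+\eta_k .
$$

Since $u_{k+1}=x_k+t_{k+1}d_{k+1}$, equation (2.1) gives

$$
u_{k+1}-u_k=-st_{k+1}v_{k+1}-\beta t_{k+1}(v_k-v_{k-1}).
$$

Also, $\eta_{k+1}-\eta_k=\beta t_{k+1}(v_k-v_{k-1})+\beta rv_{k+1}$. Hence

$$
z_k-z_{k-1}=-a_kv_k. \tag{2.8}
$$

It follows that

$$
\begin{aligned}
\tfrac12\|z_k-z\|^2-\tfrac12\|z_{k-1}-z\|^2=-a_k\Big[&\langle v_k,x_k-z\rangle+(t_k-1)\langle v_k,d_k\rangle\\
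&+\beta t_{k+1}\langle v_k,v_{k-1}\rangle+\big(\beta r+\tfrac{a_k}2\big)\|v_k\|^2\Big].
\end{aligned}
$$

Introduce

$$
\begin{aligned}
Q_k&=\tfrac{\lambda_{k-1}}2\|v_k-v_{k-1}\|^2+\beta\langle v_k,v_{k-1}\rangle+\tfrac s2\|v_k\|^2,\\
D_k&=\|v_k\|^2+\|v_{k-1}\|^2+\lambda_{k-1}\|v_k-v_{k-1}\|^2 .
\end{aligned}
$$

By (2.6) and (2.7),

$$
\tfrac12\|z_k-z\|^2-\tfrac12\|z_{k-1}-z\|^2\le-T_kF_k+a_k(t_k-1)F_{k-1}-T_kQ_k+CkD_k. \tag{2.9}
$$

The threshold appears in the identity

$$
Q_k-\tfrac s4\big(\|v_k\|^2-\|v_{k-1}\|^2\big)=\frac{s+2\beta}8\|v_k+v_{k-1}\|^2+\frac{s+4\lambda_{k-1}-2\beta}8\|v_k-v_{k-1}\|^2. \tag{2.10}
$$

Under (S), we have $s+4\lambda_{k-1}-2\beta\ge c(1+\lambda_{k-1})$ for large $k$. The right-hand side of (2.10) is then at least $cD_k$. Define

$$
\mathcal E_k(z)=T_k\Big(F_k+\tfrac s4\|v_k\|^2\Big)+\tfrac12\|z_k-z\|^2 .
$$

We have $T_k\sim sr^2k^2$, $T_k-T_{k-1}=\mathcal O(k)$, and $T_{k-1}-a_k(t_k-1)=s(1-2r)t_k+\mathcal O(1)$. Therefore (2.9) and (2.10) yield

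$$
\mathcal E_k(z)-\mathcal E_{k-1}(z)+s(1-2r)t_kF_{k-1}+ck^2D_k\le CF_{k-1}\le\frac C{k^2}\,\mathcal E_{k-1}(z).
$$

By Lemma A.2, $\mathcal E_k(z)$ converges, and

$$
\sum_kk^2D_k<+\infty,\qquad\sum_k(1-2r)kF_k<+\infty. \tag{2.11}
$$

**Estimates.** Since the energy is bounded, $F_k=\mathcal O(1/k^2)$ and $(z_k)$ is bounded. By (2.11), $\sum_k\|\eta_k\|^2<+\infty$, so $(u_k)$ is bounded. We have

$$
x_k=\Big(1-\frac1{t_k}\Big)x_{k-1}+\frac1{t_k}u_k. \tag{2.12}
$$

Lemma A.3 shows that $(x_k)$ is bounded. The definition of $u_k$ then gives $\|d_k\|=\mathcal O(1/k)$.

By the Cauchy–Schwarz inequality,

$$
\max_{k\le j\le k+\sqrt{\lambda_k}}\|v_j\|^2\le2\|v_k\|^2+2\sqrt{\lambda_k}\sum_{k<i\le k+\sqrt{\lambda_k}}\|v_i-v_{i-1}\|^2 .
$$

A given $i$ occurs in the last sum for at most $\sqrt{\lambda_{i-1}}$ values of $k$, and each of them satisfies $k^2\sqrt{\lambda_k}\le i^2\sqrt{\lambda_{i-1}}$. So (2.4) follows from (2.11), and (i) is proved.

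Now let $r<\frac12$. Put

$$
w_k=z_k-x_k=(t_k-1)d_k+\eta_k,\qquad W_k=T_kF_k+\tfrac12\|w_k\|^2 .
$$

By (2.8), $w_k-w_{k-1}=-a_kv_k-d_k$. Together with (2.7), this gives

$$
\begin{aligned}
\tfrac12\|w_k\|^2-\tfrac12\|w_{k-1}\|^2&\le-\langle w_k,a_kv_k+d_k\rangle\\
&\le-a_k(t_k-1)(F_k-F_{k-1})-(t_k-1)\|d_k\|^2+\|\eta_k\|\,\|a_kv_k+d_k\| .
\end{aligned}
$$

The sequences $(\eta_k)$, $(a_kv_k)$, and $(d_k)$ are square summable, and $\sum_kkF_k<+\infty$. Hence there is a nonnegative summable sequence $(\omega_k)$ such that

$$
W_k-W_{k-1}+(t_k-1)\|d_k\|^2\le\omega_k. \tag{2.13}
$$

Thus $\sum_kk\|d_k\|^2<+\infty$, and so $\sum_kW_k/k<+\infty$.

Let $K$ be a large power of two. For $K/2\le k<K\le j<2K$, inequality (2.13) gives $W_j\le W_k+\sum_{K/2<i<2K}\omega_i$. Averaging over $k$, we get

$$
\max_{K\le j<2K}W_j\le2\sum_{K/2\le k<K}\frac{W_k}k+\sum_{K/2<i<2K}\omega_i .
$$

The right-hand side is summable over the powers of two. Since $j^2(F_j+\|d_j\|^2)\le C(W_j+\|\eta_j\|^2)$, we conclude that

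$$
\sum_KK^2\max_{K\le j<2K}\big(F_j+\|d_j\|^2\big)<+\infty .
$$

This gives the two little-$o$ estimates. By (2.3) and Lemma A.1, it also gives (2.5).

**Convergence of $(x_k)$.** Under either assumption of (iii), $\|x_k-p_k\|^2\le2\lambda_kF_k\to0$. Since $f(p_k)\to\min f$, every weak cluster point of $(x_k)$ minimizes $f$.

For uniqueness we use the argument of [9, 15]. Let $z,z'$ be two cluster points. The difference $\mathcal E_k(z)-\mathcal E_k(z')$ converges, and hence so do $\langle z_k,z-z'\rangle$ and $\langle u_k,z-z'\rangle$. By (2.12) and Lemma A.3, $\langle x_k,z-z'\rangle$ converges. Its limit equals both $\langle z,z-z'\rangle$ and $\langle z',z-z'\rangle$, so $z=z'$. ∎

### 2.3. Proof of Theorem 2.2.

Here $v_k=x_k/\lambda_k$. The sequence $h_k=(-1)^kx_k$ satisfies $h_1=h_2=1$ and

$$
\Big(1+\frac s{\lambda_{k+1}}\Big)h_{k+1}=\Big(\frac\beta{\lambda_k}-1-\alpha_k\Big)h_k+\Big(\frac\beta{\lambda_{k-1}}-\alpha_k\Big)h_{k-1}.
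$$

We have $2\beta\ge s+4\lambda_j$ for all $j$, and $\alpha_k<1$. So both coefficients on the right are positive, and their sum is at least

$$
\frac{2\beta}{\lambda_{k+1}}-1-2\alpha_k\ge1+\frac s{\lambda_{k+1}}+2(1-\alpha_k).
$$

With $m_k=\min\{h_k,h_{k-1}\}$, we obtain $h_{k+1}\ge(1+c/k)m_k$ for all $k\ge2$. Therefore $m_{k+1}\ge m_k\ge1$ and $m_{k+2}\ge(1+c/(k+1))m_k$, so $h_k\to+\infty$. The other assertions follow because $(x_k)$ alternates in sign and $(\lambda_k)$ is bounded. ∎

## 3. The attainable error sequences.

From now on, $\lambda_k=\lambda k^\nu$ with $\lambda>0$, and all parameters of the algorithm are fixed. A triple $(\varphi,\psi,g)$ of nonnegative sequences is *attainable* if (1.2) holds for some $\mathcal H$, some $f$, and some starting points.

### 3.1. Characterization and optimal exponents.

**THEOREM 3.1.** *Let $0<r\le\frac12$ and $0\le\nu\le2$, and assume* (S).

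(i) *Every triple satisfying* (C1) *and* (C2) *is attainable. One can take for $\mathcal H$ any infinite-dimensional Hilbert space, with $f$ finite and Lipschitz continuous and $x_1=x_2$. If $\nu<2$, one can require in addition that $f(x_k)-\min f\ge\lambda_kg_k$ for all large $k$.*

(ii) *If $r<\frac12$, a triple is attainable if and only if it satisfies* (C1) *and* (C2).

(iii) *If $\nu=0$, the triple $(0,0,g)$ is attainable if and only if $\sum_kk^2g_k^2<+\infty$. This includes the case $r=\frac12$.*

**COROLLARY 3.2.** *Let $0<r<\frac12$ and $0\le\nu\le2$, assume* (S), *and let $\mathcal H$ be infinite-dimensional. Set $\gamma=\max\{3/2,\,1+\nu/2\}$.*

(i) *(Last iterate.) We always have*

$$
f(p_k)-\min f=o(k^{-2}),\qquad\|d_k\|=o(k^{-1}),\qquad\|v_k\|=o(k^{-1-\nu/2}).
$$

*If $\nu<2$ and $f$ is Lipschitz continuous, then also $f(x_k)-\min f=o(k^{-1+\nu/2})$. For every positive sequence $\varepsilon_k\to0$, there is a problem with Lipschitz continuous $f$ for which, infinitely often, each of these quantities is at least $\varepsilon_k$ times the indicated power of $k$.*

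(ii) *(Best iterate.) We always have $\min_{j\le k}\|v_j\|=o(k^{-\gamma})$. For some problem, $\min_{j\le k}\|v_j\|\ge k^{-\gamma}/\log k$ for all large $k$.*

(iii) *(Summation.) The series $\sum_kk^a\|v_k\|^2$ converges for every problem if and only if $a\le2\gamma-1$.*

*Remark 1.* Consider the gradients alone. For $\nu=0$, (C2) implies (C1). For $\nu\ge1$, (C1) implies (C2). The two conditions are independent exactly when $0<\nu<1$, which is the range left out in [5] for $\beta>0$. In that range, $g_k=k^{-3/2}$ satisfies only (C1). The sequence equal to $n^{-1/2}k^{-1-\nu/2}$ at $k=2^n$, and to zero elsewhere, satisfies only (C2). This last sequence obeys every gradient estimate in (1.1), but it is not attainable when $r<\frac12$.

*Remark 2.* The restriction $\nu\le2$ cannot be removed. Since $(x_k)$ is bounded, $\|v_k\|=\mathcal O(1/\lambda_k)$. For $\nu>2$ this excludes $g_k=k^{-1-\nu/2}/\log k$, which satisfies both conditions.

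### 3.2. Mechanical interpretation.

The following picture motivates the proof but is not used in it. A particle pushed by a constant force over a distance $R$ during $K$ iterations reaches a speed of order $R/K$. The algorithm sees a constraint as a wall of stiffness $1/\lambda_K$. A collision with this wall lasts about $\sqrt{\lambda_K}$ iterations and produces a gradient of order $R/(K\sqrt{\lambda_K})$. This explains the weight in (C1) and the window in (C2).

When $\lambda_K$ is large, the collision is almost elastic, and the same energy can serve for about $\sqrt{\lambda_K}$ collisions. To make them occur at prescribed times, we arrange resting particles on a line, as in Newton's cradle. Each particle stops when it has struck the next one. The spacings fix the collision times, and slightly unequal masses compensate for the lack of elasticity.

### 3.3. Proof of Theorem 3.1.

Part (ii) follows from (i) and Theorem 2.1. So does (iii): when $\nu=0$, the condition $\sum_kk^2g_k^2<+\infty$ is equivalent to (C2), and it implies (C1) by Lemma A.1. We prove (i).

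In what follows, $K$ is a sufficiently large power of two, and the constants depend only on the parameters of the algorithm. Put $\pi_{n,k}=\alpha_n\cdots\alpha_{k-1}$, with $\pi_{n,n}=1$. Then

$$
c\le\pi_{n,k}\le1\qquad\text{for }K/4\le n\le k\le3K. \tag{3.1}
$$

An *instance* consists of a finite-dimensional Euclidean space, a proper convex lower semicontinuous function $f$ on it with $\min f=0$, and a starting point $x_1=x_2$. Its *cost* is $\operatorname{dist}(x_1,\operatorname{argmin}f)^2$.

To *scale* an instance by $\kappa>0$ is to replace $f$ by $\kappa^2f(\cdot/\kappa)$ and $x_1$ by $\kappa x_1$. By (2.1) and (2.2), this multiplies $x_k$, $p_k$, $v_k$ by $\kappa$, and it multiplies the values and the cost by $\kappa^2$. An instance that would be scaled by zero is omitted.

**The ramp.** Let $f_0(\xi)=\max\{-\xi,0\}$ on $\mathbb R$. For this function we always have $-1\le v_k\le0$ and $p_k\le\max\{x_k,0\}$. Moreover, $v_k=0$ when $x_k\ge0$.

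**LEMMA 3.3.** (a) *If $\nu\le2$, there is an instance of cost at most $CK^2$ such that $f(p_k)\ge1$, $|d_k|\ge1$, and $|v_k|\ge1/K$ for $K\le k<2K$. Moreover, $v_k\ne0$ for all $k\le3K$.*

(b) *If $\nu<2$, there is a starting point for $f_0$, of cost at most $CK^4$, such that*

$$
x_k\le0\ \ (k\le K/4),\qquad cK\le d_k\le CK\ \ (K/4\le k\le3K),\qquad x_k\ge cK^2\ \ (K/2\le k\le3K).
$$

We call the trajectory in (b) the *launch*.

*Proof.* Define $b_1=b_2=0$ and $b_{k+1}-b_k=\alpha_k(b_k-b_{k-1})+s$. The difference $\theta_k=b_k-b_{k-1}-sk/(\alpha+1)$ satisfies $\theta_{k+1}=\alpha_k\theta_k+\mathcal O(1/k)$, so $\theta_k=\mathcal O(\log k)$. Thus

$$
b_k-b_{k-1}\sim\frac{sk}{\alpha+1},\qquad b_k\sim\frac{sk^2}{2(\alpha+1)}.
$$

For large $n$, the number $R_n=b_n+\lambda_n\le Cn^2$ is therefore at least $b_k+\lambda_k$ for every $k\le n$. Start from $x_1=x_2=-R_n$. By (2.1) and (2.2),

$$
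x_k=b_k-R_n,\qquad v_k=-1,\qquad p_k=b_k+\lambda_k-R_n\le0\qquad(k\le n).
$$

For (a), take $n=3K$. Then $f_0(p_k)\ge cK^2$ and $d_k\ge cK$ for $K\le k<2K$. It remains to scale by $C/K$.

For (b), take $n=K/4$. For $k\ge n$, equation (2.1) gives

$$
d_k=\pi_{n,k}d_n-s\sum_{j=n}^{k-1}\pi_{j+1,k}v_{j+1}-\beta\sum_{j=n}^{k-1}\pi_{j+1,k}(v_j-v_{j-1}).
$$

For $k\le3K$, the first term lies in $[cK,CK]$ and the second in $[0,CK]$. The weights $\pi_{j+1,k}\in[0,1]$ increase with $j$, so summation by parts bounds the third term by $2\beta$ in absolute value. This proves the bounds on $d_k$. The last assertion follows because $x_n=-\lambda_n=o(K^2)$. ∎

**A single wall.** This is all we need when the Moreau parameter is constant.

**LEMMA 3.4.** *Let $\nu=0$ and $K\le j<2K$. There is an instance of cost at most $CK^2$ such that $|v_j|=\operatorname{dist}(x_j,\operatorname{dom}f)/\lambda\ge1$.*

*Proof.* Let $\zeta$ be the position of the launch at time $j-1$, and add to $f_0$ the indicator function of $(-\infty,\zeta]$. The launch satisfies $p_k\le\zeta$ for $k\le j-1$, so these iterates are unchanged. Since $v_{j-1}=v_{j-2}=0$, we have $y_{j-1}=\zeta+\alpha_{j-1}d_{j-1}$. Hence $p_j=\zeta$ and

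$$
v_j=\frac{\alpha_{j-1}d_{j-1}}{\lambda+s}\ge cK .
$$

Scaling by $C/K$ gives the result. ∎

**One collision.** In this step and the next, $0<\nu<2$. Put

$$
\ell=\big\lfloor\sqrt{\lambda_K/s}\big\rfloor,\qquad\delta=\frac1\ell+\frac\ell K,
$$

so that $\delta\to0$ as $K\to+\infty$. To an integer $j\in[K,2K)$ we associate

$$
\varepsilon=\sqrt{s/\lambda_j},\qquad n=j-\lceil1/\varepsilon\rceil,\qquad n'=j+\lceil3/\varepsilon\rceil. \tag{3.2}
$$

Note that $\ell\le1/\varepsilon\le3\ell$. We write $\rho^+=\max\{\rho,0\}$.

**LEMMA 3.5.** *Let $(\rho_k)_{k\ge n-1}$ be the scalar solution of* (2.1), *for $k\ge n$, with $v_k=\rho_k^+/\lambda_k$, $\rho_{n-1}=-1$, and $\rho_n=0$. Then:*

(a) *$|\rho_k|\le C\ell$ for $n\le k\le n'$, and $\rho_k\ge\ell/2$ for $j\le k\le j+\ell$.*

(b) *$\rho_k<0$ for $k\ge n'-1$, and there is a number $e=1+\mathcal O(\delta)$ such that $\rho_k-\rho_{k-1}=-e\,\pi_{n,k}$ for $k\ge n'$.*

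*Proof.* Set $X_k=\varepsilon\rho_k$, $V_k=\rho_k-\rho_{k-1}$, and $Y_k=(X_k,V_k)$. For $n\le k\le n'$ we have

$$
\lambda_k/\lambda_j=1+\mathcal O(\delta),\qquad\lambda_k/\lambda_{k-1}=1+\mathcal O(1/K),\qquad1-\alpha_k=\mathcal O(1/K)=\mathcal O(\varepsilon\delta).
$$

Hence $sv_k=\varepsilon X_k^+(1+\mathcal O(\delta))$. Since $\varepsilon\le\delta$, we also have

$$
v_k-v_{k-1}=\mathcal O\big(\varepsilon^2|V_k|+\varepsilon|X_k|/K\big)=\mathcal O(\varepsilon\delta|Y_k|).
$$

For $n\le k<n'$, equation (2.1) therefore reads

$$
X_{k+1}=X_k+\varepsilon V_{k+1},\qquad V_{k+1}=V_k-\varepsilon X_{k+1}^+\big(1+\mathcal O(\delta)\big)+\mathcal O(\varepsilon\delta|Y_k|).
$$

As $\varepsilon$ is small, this implies first $|Y_{k+1}-Y_k|\le C\varepsilon|Y_k|$, and then

$$
Y_{k+1}=Y_k+\varepsilon\Phi(Y_k)+\mathcal O(\varepsilon\delta|Y_k|),\qquad\Phi(X,V)=(V,-X^+).
$$

The field $\Phi$ is $1$-Lipschitz. The solution of $\dot Y=\Phi(Y)$ with $Y(0)=Y_n=(0,1)$ is

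$$
Y(\tau)=(\sin\tau,\cos\tau)\ \text{ for }\tau\le\pi,\qquad Y(\tau)=(\pi-\tau,-1)\ \text{ for }\tau\ge\pi .
$$

It satisfies $Y(\tau+\varepsilon)=Y(\tau)+\varepsilon\Phi(Y(\tau))+\mathcal O(\varepsilon^2)$. Since $\varepsilon(n'-n)=4+\mathcal O(\varepsilon)$, the discrete Gronwall inequality shows that $|Y_k|\le C$, and then that

$$
Y_k=Y(\varepsilon(k-n))+\mathcal O(\delta)\qquad(n\le k\le n').
$$

For $j\le k\le j+\ell$ we have $\varepsilon(k-n)\in[1,2+\varepsilon]$, and the sine exceeds $0.8$ on this interval. This proves (a).

Since $\pi<4$, the numbers $\rho_{n'-1}$ and $\rho_{n'}$ are negative, and $V_{n'}=-1+\mathcal O(\delta)$. From then on, $v_k=0$ and $V_{k+1}=\alpha_kV_k<0$. So (b) holds with $e=-V_{n'}/\pi_{n,n'}$, because $\pi_{n,n'}=1+\mathcal O(\ell/K)$. ∎

**The cradle.** We now produce up to $\ell$ collisions at prescribed times, for a constant multiple of the cost of one.

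**LEMMA 3.6.** *Let $0<\nu<2$. There is an integer $M$, independent of $K$, with the following property. Let $K\le j_1<\dots<j_m<2K$, where $m\le\ell$ and $j_{i+1}-j_i\ge M\ell$. Then there is an instance of cost at most $CK^2\lambda_K$ such that*

$$
\|v_k\|=\operatorname{dist}(x_k,\operatorname{dom}f)/\lambda_k\ge1\qquad\text{for }j_i\le k\le j_i+\ell,\quad1\le i\le m .
$$

*Proof.* We take $M>12$, to be fixed below. The other constants will not depend on $M$. Let $n_i$, $n_i'$, $\rho^i$, $e_i$ be associated with $j_i$ by (3.2) and Lemma 3.5, and put $n_{m+1}=+\infty$. Then $n_{i+1}-n_i'\ge(M-12)\ell$. Since $m\le\ell$ and $m\le1+K/\ell$, we have $m\delta\le3$. Therefore

$$
c\le e_1\cdots e_i\le C\qquad(1\le i\le m). \tag{3.3}
$$

Define masses $\mu_0=1$ and $\mu_i=\mu_{i-1}/e_i$, and equip $\mathbb R^{m+1}$ with the scalar product $\sum_i\mu_i\xi^i\tilde\xi^i$. Let

$$
\mathcal C=\{\xi:\xi^0\le\xi^1\le\dots\le\xi^m\},\qquad f(\xi)=f_0(\xi^0)+\iota_{\mathcal C}(\xi),
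$$

where $\iota_{\mathcal C}$ is the indicator function. We define a sequence $(x_k,v_k)$ and then check (2.1) and (2.2). The $i$th coordinate is called particle $i$.

*Step 1: the trajectory.* Particle $0$ follows the launch up to time $n_1>K/2$. Suppose that particle $i-1$ is defined up to time $n_i$. Let $\zeta_i$ be its position and $S_i$ its velocity at that time. Up to time $n_i$, particle $i$ rests at $\zeta_i$, with $v_k^i=0$.

Let $\sigma^i$ be the solution of (2.1) with zero force, $\sigma^i_{n_i-1}=-1$, and $\sigma^i_{n_i}=0$. Thus $\sigma_k^i-\sigma_{k-1}^i=\pi_{n_i,k}$. Set

$$
\begin{aligned}
x_k^{i-1}&=\zeta_i+S_i\,\frac{e_i\sigma_k^i+\rho_k^i}{1+e_i},&v_k^{i-1}&=\frac{S_i\,(\rho_k^i)^+}{(1+e_i)\lambda_k}&&(k\ge n_i-1),\\
x_k^{i}&=\zeta_i+S_i\,\frac{e_i(\sigma_k^i-\rho_k^i)}{1+e_i},&v_k^{i}&=-e_iv_k^{i-1}&&(n_i-1\le k\le n_{i+1}).
\end{aligned}\tag{3.4}
$$

At the times $n_i-1$ and $n_i$, these formulas agree with the earlier definitions, and all the forces involved are zero. By linearity, every coordinate satisfies (2.1).

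By Lemma 3.5(b), particle $i-1$ is at rest from time $n_i'$ on. For $n_i'\le k\le n_{i+1}$, particle $i$ has zero force and velocity $e_iS_i\pi_{n_i,k}$. In particular, $S_{i+1}=e_i\pi_{n_i,n_{i+1}}S_i$. By (3.1), (3.3), and Lemma 3.3(b),

$$
cK\le S_i\le CK\qquad(1\le i\le m).
$$

*Step 2: the points $p_k=x_k-\lambda_kv_k$ belong to $\mathcal C$.* By Lemma 3.5(a) and (3.4), there is a constant $C_0$ such that

$$
|p_k^{i-1}-\zeta_i|\le C_0K\ell\quad(k\ge n_i),\qquad|p_k^i-\zeta_i|\le C_0K\ell\quad(k\le n_i'). \tag{3.5}
$$

For $i<m$, particle $i$ moves to the right between the times $n_i'$ and $n_{i+1}$, at a speed of at least $cK$. Hence

$$
\zeta_{i+1}-\zeta_i\ge cK(M-12)\ell-C_0K\ell .
$$

Fix $M$ so that the right-hand side is at least $2C_0K\ell$. We check that $p_k^{i-1}\le p_k^i$ in three time ranges.

- For $k\le n_i$, we have $p_k^{i-1}\le\zeta_i=p_k^i$. When $i=1$, this is a property of the launch. When $i>1$, it follows from (3.5) up to time $n_{i-1}'$, and from the monotone motion afterward.
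- For $n_i\le k\le n_{i+1}$, formula (3.4) gives $p_k^{i-1}-p_k^i=S_i\min\{\rho_k^i,0\}\le0$.
- For $k\ge n_{i+1}$, (3.5) gives $p_k^{i-1}\le\zeta_i+C_0K\ell\le\zeta_{i+1}-C_0K\ell\le p_k^i$.

*Step 3: the inclusion* (2.2). For $k\le n_1$, the vector $v_k$ is a subgradient of $\xi\mapsto f_0(\xi^0)$ at $p_k\in\mathcal C$, because $\mu_0=1$. Hence it is a subgradient of $f$.

For $k\ge n_1$ we have $p_k^0\ge cK^2-C_0K\ell>0$, so the ramp is inactive. If $v_k\ne0$, exactly one index $i$ satisfies $n_i<k<n_i'$, and $\rho_k^i>0$. Then $p_k^{i-1}=p_k^i$. Since $\mu_ie_i=\mu_{i-1}$, we get

$$
\langle v_k,\xi-p_k\rangle=\mu_{i-1}v_k^{i-1}(\xi^{i-1}-\xi^i)\le0\qquad\text{for all }\xi\in\mathcal C .
$$

Thus $v_k$ is normal to $\mathcal C$ at $p_k$. This proves (2.2). It also shows that $\operatorname{dist}(x_k,\mathcal C)=\lambda_k\|v_k\|$ for $k\ge n_1$.

*Step 4: the cost.* The point $(0,\zeta_1,\dots,\zeta_m)$ minimizes $f$, so the cost is at most $CK^4$. For $j_i\le k\le j_i+\ell$, Lemma 3.5(a), (3.3), and (3.4) give

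$$
\|v_k\|\ge cK\ell/\lambda_K\ge cK/\sqrt{\lambda_K}.
$$

Scaling by $C\sqrt{\lambda_K}/K$ completes the proof. ∎

**Covering a dyadic block.** Let $(\varphi,\psi,g)$ satisfy (C1) and (C2). Put

$$
H_K=\max_{K\le j<2K}\big(\varphi_j+\psi_j^2+\lambda_jg_j^2\big),\qquad\hat g_k=\max_{k\le j\le k+\sqrt{\lambda_k}}g_j .
$$

We claim that there is a finite family of instances, of total cost at most

$$
CK^2H_K+C\sum_{K/2\le k<2K}k^2\hat g_k^2, \tag{3.6}
$$

such that each inequality in (1.2), for each $k\in[K,2K)$, is satisfied by some member of the family.

Take first the instance of Lemma 3.3(a), scaled by $\max\{1,\lambda^{-1/2}\}\sqrt{H_K}$. It takes care of the values and the velocities. If $\nu=2$, it also takes care of the gradients. If $\nu=0$, we add for each $j\in[K,2K)$ the instance of Lemma 3.4 scaled by $g_j$. This proves the claim for $\nu\in\{0,2\}$.

Let $0<\nu<2$. Cut $[K,2K)$ into consecutive intervals $I$ of $\ell$ integers, the last one possibly shorter, and let $G_I=\max_{k\in I}g_k$. Distribute the intervals into $M$ classes according to their position modulo $M$. In each class, order the intervals by decreasing $G_I$ and form consecutive groups of $\ell$ intervals, the last group possibly smaller.

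Apply Lemma 3.6 to the left endpoints of each group, and scale the instance by the largest $G_I$ in the group. Except for the first group of a class, the square of this factor is at most the mean of $G_I^2$ over the preceding group. The total cost is therefore at most

$$
CK^2\lambda_K\Big(M\max_IG_I^2+\frac1\ell\sum_IG_I^2\Big)\le CK^2H_K+CK^2\ell\sum_IG_I^2 .
$$

Choose $j\in I$ with $g_j=G_I$. Every integer $k\in[j-\sqrt{\lambda_{K/2}},\,j]$ satisfies $k\ge K/2$ and $\hat g_k\ge G_I$. There are at least $c\ell$ such integers, and each $k$ arises from a bounded number of intervals $I$. Hence

$$
\ell\sum_IG_I^2\le C\sum_{K/2\le k<2K}\hat g_k^2,
$$

and the claim follows.

**The orthogonal sum.** Collect the instances $(\mathcal H^{(i)},f^{(i)},x_1^{(i)})$ obtained for all large $K$. By (3.6), (C1), (C2), and Lemma A.1, their costs are summable. Translate each instance so that the minimizer nearest to its starting point is the origin. Then $x_1=x_2=(x_1^{(i)})_i$ belongs to the Hilbert sum of the spaces $\mathcal H^{(i)}$.

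On this sum, the function $f(x)=\sum_if^{(i)}(x^{(i)})$ is nonnegative, convex, and lower semicontinuous, and $f(0)=0$. Its proximal mappings act componentwise, and so does (PRINAM). The quantities $f(p_k)$, $\|d_k\|^2$, and $\|v_k\|^2$ are the sums of those of the components. This gives (1.2). If $\nu<2$, Lemmas 3.4 and 3.6 also give $\operatorname{dist}(x_k,\operatorname{dom}f)\ge\lambda_kg_k$ for large $k$. The Hilbert sum is separable, so it embeds in any infinite-dimensional $\mathcal H$. We extend $f$ by composing it with the orthogonal projection.

By Theorem 2.1, there is $G\ge1$ such that $\|v_k\|\le G$ for all $k$. The function

$$
\tilde f(x)=\inf_y\{f(y)+G\|x-y\|\}
$$

is convex and $G$-Lipschitz, and $0\le\tilde f\le f$. From $v_k\in\partial f(p_k)$ and $\|v_k\|\le G$ we get $\tilde f(x)\ge f(p_k)+\langle v_k,x-p_k\rangle$ for all $x$. Thus $\tilde f(p_k)=f(p_k)$ and $v_k\in\partial\tilde f(p_k)$, so $\tilde f$ generates the same sequence. Finally, $\tilde f(x_k)\ge\operatorname{dist}(x_k,\operatorname{dom}f)$. Hence $\tilde f$ has all the properties required in (i). ∎

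### 3.4. Proof of Corollary 3.2.

(i) The upper bounds follow from Theorem 2.1(ii) and (2.3). For a $G$-Lipschitz function we also use $f(x_k)\le f(p_k)+G\lambda_k\|v_k\|$.

For the lower bounds, choose an infinite set $J$ with $\sum_{k\in J}\varepsilon_k<+\infty$. For $k\in J$, put

$$
\varphi_k=\varepsilon_kk^{-2},\qquad\psi_k=\varepsilon_kk^{-1},\qquad g_k=\max\{1,1/\lambda\}\,\varepsilon_kk^{-1-\nu/2},
$$

and let the three sequences vanish outside $J$. Condition (C1) holds by Lemma A.1. Each $j\in J$ contributes at most $j^2(1+\sqrt{\lambda_j})g_j^2\le C\varepsilon_j^2$ to the sum in (C2). So Theorem 3.1(i) applies.

(ii) and (iii) By (2.4) and (2.5), $\sum_kk^{2\gamma-1}\|v_k\|^2<+\infty$. This is the positive part of (iii). Summing over $[k/2,k]$ gives the upper bound in (ii).

The decreasing sequence $g_k=k^{-\gamma}/\log k$, $k\ge2$, satisfies (C1) and (C2), so it is attainable. In the example constructed above no $v_k$ vanishes, by the last assertion of Lemma 3.3(a). Since $g_k\to0$, we obtain $\min_{j\le k}\|v_j\|\ge g_k$ for all large $k$. Finally, $\sum_kk^ag_k^2=+\infty$ when $a>2\gamma-1$. ∎

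### 3.5. Comparison with related algorithms.

**3.5.1. The algorithm without correction.** Conditions (C1) and (C2) do not contain $\beta$. For $r<\frac12$ and $0\le\nu\le2$, every $\beta$ satisfying (S) therefore gives the same attainable triples as $\beta=0$. The Newton correction may improve constants, or the behavior on a particular problem. It does not improve any asymptotic bound on the sizes of these three errors that is valid for all convex functions.

**3.5.2. Nesterov's method.** Let $L>0$ with $sL<1$, and take $\beta=0$, $\nu=0$, and $\lambda=1/L-s$. Then (PRINAM) is Nesterov's method with step $s$ for the function $h=f_{1/L}$, whose gradient is $L$-Lipschitz, and $v_{k+1}=\nabla h(y_k)$.

Theorem 3.1(iii) thus gives a converse to the summability estimate of [4, 18], for every $\alpha\ge3$. Whenever $\sum_kk^2g_k^2<+\infty$, there is a convex function $h$ on $\ell^2$, with a minimizer and an $L$-Lipschitz gradient, for which a run of Nesterov's method satisfies $\|\nabla h(y_k)\|\ge g_k$ for all large $k$.

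## 4. Conclusion, perspectives.

For convex minimization with $\alpha\ge3$ and nondecreasing Moreau parameters, the explicit Newton correction is stable exactly when $2\beta<s+4\sup_k\lambda_k$. For $\alpha>3$ and $\lambda_k=\lambda k^\nu$ with $0\le\nu\le2$, the inequalities (2.4) and (2.5) then contain every asymptotic upper bound on the values at the proximal points, the velocities, and the gradients that holds for all problems in Hilbert space.

We have not settled the following questions.

1. For $\alpha=3$, Theorem 3.1(i) still provides examples, but we have a characterization only for the gradients and a constant Moreau parameter.

2. The number of particles in the cradle is unbounded, and the final example is infinite-dimensional. In a fixed finite dimension, further restrictions on the error sequences may hold.

3. Inequality (2.7) uses a potential. The attainable velocities and residuals for general maximally monotone operators remain to be described.

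## Appendix A. Auxiliary results.

**LEMMA A.1.** *For a nonnegative sequence $(h_k)$, we have $\sum_kk\sup_{j\ge k}h_j<+\infty$ if and only if $\sum_KK^2\max_{K\le j<2K}h_j<+\infty$, where $K$ runs over the powers of two.*

*Proof.* Let $m_K=\max_{K\le j<2K}h_j$. For $K/2<k\le K$ we have $\sup_{j\ge k}h_j\ge m_K$, which gives one implication. For the other, use $\sup_{j\ge k}h_j\le\sum_{K>k/2}m_K$ and $\sum_{k<2K}k\le2K^2$. ∎

**LEMMA A.2.** *Let $E_k,h_k\ge0$ satisfy $E_k+h_k\le(1+C/k^2)E_{k-1}$ for large $k$. Then $(E_k)$ converges and $\sum_kh_k<+\infty$.*

*Proof.* Divide by $\prod_{j\le k}(1+C/j^2)$, which has a finite positive limit, and sum the resulting inequalities. ∎

**LEMMA A.3.** *Let $(x_k)$ and $(u_k)$ be sequences in a normed space which satisfy* (2.12) *for large $k$. If $(u_k)$ is bounded, so is $(x_k)$. If $(u_k)$ converges, then $(x_k)$ converges to the same limit.*

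*Proof.* Fix $n$ large enough that (2.12) holds and $t_k\ge1$ for $k>n$. Then $x_k$ is a convex combination of $x_n,u_{n+1},\dots,u_k$. The weight of $x_n$ is $\prod_{n<j\le k}(1-1/t_j)$, which tends to zero because $\sum_j1/t_j=+\infty$. Both assertions follow. ∎
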